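\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Mixing Criterion For Concentration Of Measure In Spatial Lattice Processes}
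\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the strong mixing rates which guarantee concentration of measure for bounded random fields on $\Z^N$. The coefficient $\alpha(k)$ is taken over arbitrary index sets at distance at least $k$. For a non-increasing rate $a$, the Lipschitz statistics of all bounded fields with $\alpha(k)\le a(k)$ obey a law of large numbers if and only if $\sum_k k^{-N-1}\log(1/a(k))=\infty$. If the series diverges, each such field is close to a local function of independent noise, and a bounded differences inequality holds outside one event of small probability. If the field is also stationary and finite-valued, it is isomorphic to an i.i.d.\ field. If the series converges, as it does for exponential mixing, the law of large numbers fails for a non-stationary field and along a sequence of stationary fields.
\end{abstract}

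\section{Introduction}\label{Introduction}

The bounded differences inequality of \cite{mcdiarmid1989} carries the exponential bounds of Bernstein and Hoeffding over from sums to nonlinear statistics. If $Z_1,\ldots,Z_n$ are independent and bounded by one and if $F$ is 1-Lipschitz for the $\ell^1$-norm, then $F(Z_1,\ldots,Z_n)$ deviates from its mean by $\epsilon n$ only with exponentially small probability. An account of this concentration of measure is given in \cite{boucheron2013}.

For sums, a large part of the theory survives under the strong mixing condition of \cite{rosenblatt1956}. The usual tool is the decomposition into big and small blocks of \cite{bernstein1927}. \cite{merlevede2009} refine it to a Cantor-like decomposition for sequences, and \cite{valenzuela2017} use it to prove a Bernstein inequality for strongly mixing fields on $\Z^N$. \cite{blanchard2023} treat sums of random fields under projective conditions.

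Inequalities for general Lipschitz statistics rest on assumptions of another kind: uniform control of conditional distributions (\cite{samson2000}, \cite{kontorovich2008}), Dobrushin's uniqueness condition (\cite{kuelske2003}), couplings (\cite{chazottes2007}) or finitary codings (\cite{chazottes2026}). Strong mixing does not offer such control directly. The couplings which it provides deteriorate with the number of values of the coupled variable, see \cite{bradley1983} and \cite{dehling1983}. The matter is also tied to ergodic theory, since \cite{marton1994} characterize the finite-valued stationary functions of i.i.d.\ sequences by a concentration property. Ornstein asked whether strong mixing forces a stationary finite-valued sequence to be of this kind. \citet[Question~4]{bradley2005} records this question, also for the coefficient which we use here. \cite{martin1974} gives a positive answer if the coefficient between past and future decays faster than exponentially.

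Nonlinear statistics are common in spatial statistics. In image restoration, for instance, the optimal value $\min_x\{\sum_s|Z(s)-x_s|+\operatorname{pen}(x)\}$ of a penalized fit is a Lipschitz function of the observed image $Z$. So is the supremum of an empirical process over a class of 1-Lipschitz functions. It is therefore natural to ask which mixing rates control all such statistics.

We answer this question in the setting of \cite{valenzuela2017}: the field is bounded and need not be stationary, and the mixing coefficient $\alpha(k)$ is taken over arbitrary index sets. A non-increasing bound $\alpha(k)\le a(k)$ guarantees a law of large numbers for all Lipschitz statistics if and only if
\begin{equation}\label{EqSeries}
	\sum_{k=1}^{\infty}\frac{\log(1/a(k))}{k^{N+1}}=\infty .
\end{equation}
The same condition is necessary and sufficient for a uniform approximation by local functions of independent noise, and for an exponential inequality of volume order outside a single event of small probability. Thus the rate $\exp(-k^N/\log k)$ suffices and the rate $\exp(-k^N/(\log k)^{1+\epsilon})$ does not. Exponential mixing, which yields a Bernstein inequality for sums, is insufficient in every dimension. The threshold for bounds which depend on the rate alone stays the same if only stationary fields are admitted. For a stationary finite-valued field, \eqref{EqSeries} also gives a positive answer to Ornstein's question. For $N=1$ this includes subexponential rates, although for a larger coefficient than Martin's.

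Sufficiency is proved with blocks on many scales. Each block is so small, relative to its distance from the earlier ones, that the coupling method of \cite{berbee1979} and \cite{bradley1983} applies. Under \eqref{EqSeries} these blocks nearly fill the lattice. The counterexample starts from a linear code which looks like white noise to anybody who sees at most two thirds of it, as in the secret sharing of \cite{shamir1979}. On every scale we add noise of small bias in the sense of \cite{naor1993}, and the series in \eqref{EqSeries} bounds the entropy per site of this noise. A related combination of bounded independence and noise is used for pseudorandomness by \cite{haramaty2018}, and mixing fields with bounded independence are constructed by \cite{bradley2011}.

Section~\ref{Section_Definitions} fixes the notation. Section~\ref{Section_Main} contains the concentration inequality, the counterexample, the resulting criterion (Theorem~\ref{Criterion}) and its consequences. The classical results which we use are stated in the Appendix.

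\section{Definitions and Notation}\label{Section_Definitions}

Let $N\in\N$ and let $d_\infty$ be the distance on $\Z^N$ which comes from the maximum norm. We put $I_n=\{1,\ldots,n\}^N$. For two $\sigma$-algebras $\cF$ and $\cG$ let
\[
	\alpha(\cF,\cG)=\sup_{A\in\cF,\,B\in\cG}|\p(A\cap B)-\p(A)\p(B)|,\qquad
	\rho(\cF,\cG)=\sup_{f\in L^2(\cF),\,g\in L^2(\cG)}|\operatorname{Corr}(f,g)|,
\]
where the correlation with a constant is zero. The restriction of a random field $Z=\{Z(s):s\in\Z^N\}$ to $I\subseteq\Z^N$ is denoted by $Z_I$. The mixing coefficients of $Z$ are
\[
	\alpha(k)=\sup_{d_\infty(I,J)\ge k}\alpha(\sigma(Z_I),\sigma(Z_J)),\qquad
	\rho(k)=\sup_{d_\infty(I,J)\ge k}\rho(\sigma(Z_I),\sigma(Z_J)),\qquad k\in\N .
\]
We have $\alpha(k)\le\rho(k)$. By martingale convergence both suprema can be restricted to finite sets.

A \emph{rate} is a non-increasing function $a:\N\to(0,1]$. The class $\cM(a)$ consists of all fields with values in $[-1,1]$ and with $\alpha(k)\le a(k)$ for all $k\in\N$. We write
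\[
	\psi(k)=\log(1/a(k)),\qquad S(n)=\sum_{k=1}^n k^{-N-1}\psi(k).
\]
Let $R\ge2$ and $\kappa\ge1$ be integers. Since $\psi$ is non-decreasing, grouping the terms with $R^j\le k<R^{j+1}$ gives
\begin{equation}\label{EqCondensation}
	R^{-N-1}\sum_{j=0}^{\kappa-1}\frac{\psi(R^j)}{R^{jN}}\le S(R^\kappa-1)\le R^{N+1}\sum_{j=1}^{\kappa}\frac{\psi(R^j)}{R^{jN}} .
\end{equation}

For a finite non-empty set $I\subseteq\Z^N$, let $\Lip(I)$ be the set of all $F:[-1,1]^I\to\R$ with $|F(x)-F(y)|\le\sum_{s\in I}|x_s-y_s|$. We abbreviate $F(Z_I)$ by $F(Z)$. A function which satisfies this inequality on a subset of $[-1,1]^I$ extends to a member of $\Lip(I)$, namely to $z\mapsto\inf_x\{F(x)+\sum_s|z_s-x_s|\}$. We measure concentration by
\[
	\Delta_n(Z)=\sup_{F\in\Lip(I_n)}n^{-N}\,\E|F(Z)-\E F(Z)|,\qquad
	\Delta_n(a)=\sup_{Z\in\cM(a)}\Delta_n(Z).
\]
The law of large numbers for Lipschitz statistics is the statement $\Delta_n(Z)\to0$.

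A \emph{block factor} of range $m$ is a field $Z^*(s)=f_s\big(\xi(s+t):d_\infty(0,t)\le m\big)$, where the $\xi(t)$ are i.i.d.\ and the $f_s$ are measurable. It is a \emph{stationary block factor} if $f_s$ does not depend on $s$. A coupling of two fields is a realization of both on one probability space.

\section{Concentration of measure for \texorpdfstring{$\alpha$}{alpha}-mixing processes on \texorpdfstring{$N$}{N}-dimensional lattices}\label{Section_Main}

\begin{theorem}[Concentration inequality]\label{Concentration}
Let $a$ be a rate and let $Z\in\cM(a)$. Let $M\ge2$ and $0\le q\le p$ be integers such that $a(6^q)\le M^{-2}$. Set
\[
	u=\exp\bigg\{-\frac{1}{2\cdot36^N\log M}\sum_{j=q}^{p}\min\Big(1,\frac{\psi(6^j)}{6^{jN}}\Big)\bigg\},\qquad \delta=u+\frac3M .
\]
Then for every finite non-empty $I\subseteq\Z^N$, every $F\in\Lip(I)$ and every $\epsilon>0$
\begin{align}
	\p\big(|F(Z)-\E F(Z)|\ge(\epsilon+2\delta)|I|\big)&\le2\exp\Big\{-\frac{\epsilon^2|I|}{2\cdot6^{pN}}\Big\}+|I|\sqrt{a(6^q)},\label{EqTail}\\
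	\E|F(Z)-\E F(Z)|&\le2\delta|I|+\sqrt{6^{pN}|I|}.\label{EqMean}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: the blocks.} For $q\le j\le p$ let $\ell_j$ be the largest number in $\{1,6,\ldots,6^j\}$ with
\begin{equation}\label{EqBlockSize}
	2\ell_j^N\log M\le\psi(6^j).
\end{equation}
It exists because $\psi(6^q)\ge2\log M$. Either $\ell_j=6^j$ or $2(6\ell_j)^N\log M>\psi(6^j)$. In both cases
\begin{equation}\label{EqBlockFraction}
	\Big(\frac{\ell_j}{6^{j+1}}\Big)^N\ge\frac{1}{2\cdot36^N\log M}\min\Big(1,\frac{\psi(6^j)}{6^{jN}}\Big).
\end{equation}

A \emph{cell} of order $j$ is a cube $6^jx+\{0,\ldots,6^j-1\}^N$ with $x\in\Z^N$. Two cells are nested or disjoint. A cell of order $j+1$ consists of $6^N$ cells of order $j$. We call them its children and index them by $\{0,\ldots,5\}^N$.

Inside the cell $D=\{0,\ldots,6^{p+1}-1\}^N$ we select disjoint cells, called blocks, in generations $j=p,p-1,\ldots,q$. We maintain the following property: before generation $j$ is selected, each cell of order $j+1$ meets at most one block. This is trivial for $j=p$.

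At generation $j$, consider each cell $C\subseteq D$ of order $j+1$ which is not contained in a block. If $C$ meets a block, then this block lies in a single child $C'$ of $C$. Let $C''$ be the child with index $(4,\ldots,4)$ if $C'$ exists and has first index at most 2. Otherwise let $C''$ be the child with index $(1,\ldots,1)$. Then $C''$ has distance greater than $6^j$ from $\Z^N\setminus C$ and from $C'$. We select a cell of side $\ell_j$ in $C''$ as a new block. Afterwards each cell of order $j$ meets at most one block, so the construction can continue.

By construction, a block of generation $j$ has distance greater than $6^j$ from $\Z^N\setminus D$ and from all other blocks of generation at least $j$. Moreover, every site of $D$ which is uncovered before generation $j$ lies in one of the cells $C$, and in each such cell $\ell_j^N$ new sites are covered. So generation $j$ multiplies the number of uncovered sites by at most $1-(\ell_j/6^{j+1})^N$. By \eqref{EqBlockFraction}, at most $u|D|$ sites of $D$ are uncovered at the end.

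\emph{Step 2: the coupling.} Divide $[-1,1]$ into $M$ intervals of equal length and let $\hat Z(s)$ be the midpoint of the interval which contains $Z(s)$. Then $|Z(s)-\hat Z(s)|\le1/M$.

Take any family of pairwise disjoint translates of $D$, each with the translated blocks. List the blocks as $B_1,B_2,\ldots$, translate by translate, and by decreasing generation within each translate. If $B_i$ has generation $j$, its distance from $B_1\cup\cdots\cup B_{i-1}$ exceeds $6^j$. By \eqref{EqBlockSize}, the vector $\zeta_i=\hat Z_{B_i}$ takes at most $M^{\ell_j^N}\le a(6^j)^{-1/2}$ values. Proposition~\ref{Coupling} gives independent vectors $\zeta_i^*$ such that $\zeta_i^*$ has the law of $\zeta_i$ and
\begin{equation}\label{EqFailure}
	\p(\zeta_i\ne\zeta_i^*)\le\sqrt{a(6^j)}\le\sqrt{a(6^q)}\le1/M.
\end{equation}
Put $Z^*_{B_i}=\zeta_i^*$, and put $Z^*(s)=0$ outside the blocks. Then
\begin{equation}\label{EqSiteError}
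	\E|Z(s)-Z^*(s)|\le3/M\ \text{ on the blocks},\qquad |Z(s)-Z^*(s)|\le1\ \text{ elsewhere}.
\end{equation}

\emph{Step 3: conclusion.} Tile $\Z^N$ periodically by translates of $D$. Averaging over the $|D|$ shifts of the tiling, we find a shift for which at most $u|I|$ sites of $I$ lie outside the blocks. Apply Step~2 to it. By \eqref{EqSiteError},
\begin{equation}\label{EqMeanError}
	\E|F(Z)-F(Z^*)|\le\delta|I|.
\end{equation}
At most $|I|$ blocks meet $I$. So by \eqref{EqFailure}, we have $|F(Z)-F(Z^*)|\le\delta|I|$ outside an event of probability at most $|I|\sqrt{a(6^q)}$.

A change of $\zeta_i^*$ alters $F(Z^*)$ by at most $c_i=2|B_i\cap I|$, and $\sum_ic_i^2\le4\cdot6^{pN}|I|$. Proposition~\ref{BoundedDifferences} therefore gives
\[
	\p\big(|F(Z^*)-\E F(Z^*)|\ge\epsilon|I|\big)\le2\exp\Big\{-\frac{\epsilon^2|I|}{2\cdot6^{pN}}\Big\},\qquad \Var F(Z^*)\le6^{pN}|I|.
\]
Together with \eqref{EqMeanError} and the triangle inequality this proves \eqref{EqTail} and \eqref{EqMean}.
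\end{proof}

If the translates of $D$ are placed at random, the error becomes small at every site and stationarity is preserved.

\begin{theorem}[Approximation by block factors]\label{Approximation}
Under the assumptions of Theorem~\ref{Concentration}, the field $Z$ can be coupled with a $[-1,1]$-valued block factor $Z^*$ such that
\[
	\E|Z(s)-Z^*(s)|\le u+4/M\qquad\text{for all }s\in\Z^N.
\]
The range of $Z^*$ depends only on $N$, $M$ and $p$. If $Z$ is stationary, then $Z^*$ is a stationary block factor.
\end{theorem}

\begin{proof}
Let $P=6^{p+1}$ be the side of $D$. Choose an integer $R>P$ with
\[
	\Big(\frac{2(R-P)+1}{2(R+P)+1}\Big)^N\ge1-\frac1M.
\]
Let $U$ be a field of i.i.d.\ uniform variables on $[0,1]$ which is independent of $Z$. Let $\phi(s)$ be the site with the smallest value of $U$ within distance $R$ of $s$. We select the cube $x+D$ if $\phi$ has a constant value $y$ on it and $x-y\in P\Z^N$. Two selected cubes which intersect have the same $y$, so they coincide.

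Suppose that the minimum of $U$ within distance $R+P$ of $s$ is attained within distance $R-P$ of $s$. Then $\phi$ is constant within distance $P$ of $s$, so $s$ lies in a selected cube. This happens with probability at least $1-1/M$. All translates of $D$ are selected with the same probability, which is at most $1/|D|$ by disjointness. Hence the probability that $s$ lies in a selected cube but in none of its blocks is at most $u$.

Conditionally on $U$, apply Step~2 of the previous proof to the selected cubes, ordered by a fixed enumeration of $\Z^N$. The claimed bound follows from \eqref{EqSiteError}.

It remains to identify the law of $Z^*$. Given $U$, the restrictions of $Z^*$ to the blocks $B$ are independent and have the laws of $\hat Z_B$. Let $U'$ be a further i.i.d.\ uniform field. We obtain a field with the same law if we generate the vector on $B$ as a function of the value of $U'$ at the lowest corner of $B$. Its value at $s$ depends only on $(U,U')$ within distance $R+P$ of $s$. If $Z$ is stationary, the law of $\hat Z_B$ depends only on the side of $B$, so the same rule can be used at every site.
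\end{proof}

The next theorem supplies the examples for the converse. If the series in \eqref{EqSeries} converges, their alphabet can be chosen independently of $L$.

\begin{theorem}[Mixing fields without concentration]\label{Example}
Let $h$ be the smallest power of two with $h\ge6N$, and let $\lambda=h^N$. There are constants $c_0,C_0>0$, depending only on $N$, with the following property. Let $a$ be a rate, let $L\ge h$ be a power of two and let $b\ge C_0(1+S(2L))$ be an integer. Then there is a stationary block factor $X$ with values in a set of $2^{b\lambda}$ symbols such that
\[
	\rho(k)\le a(k)\qquad\text{for all }k\in\N.
\]
Moreover, there is a function $H$ of $X_{I_{2L}}$ which changes by at most one if the symbol at one site is changed, and which satisfies
\[
	\p(H=0)\ge c_0,\qquad\p(H\ge L^N/10)\ge c_0 .
\]
\end{theorem}

\begin{proof}
Write $L=2^\kappa$, $\Lambda=\{0,\ldots,L-1\}^N$ and $\bn=L^N$. Note that $\bn$ is divisible by four. Let $G$ be the finite field with $2^b$ elements. Its additive group is $(\Z/2\Z)^b$. We impose several lower bounds on $C_0$ along the way.

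\emph{Step 1: a random vector on $\Lambda$.} We begin with the Gilbert--Varshamov argument. Let $A$ be a uniformly chosen matrix over $G$ with rows indexed by $\Lambda$ and with $3\bn/4$ columns. At most $2^{\bn}2^{2b\bn/3}$ non-zero row vectors $v\in G^\Lambda$ have at most $2\bn/3$ non-zero entries. Each satisfies $vA=0$ with probability $2^{-3b\bn/4}$. For $b\ge13$ we can therefore fix a matrix $A$ in which any set of at most $2\bn/3$ rows is linearly independent. Let $W=AU$, where $U$ is uniform on $G^{3\bn/4}$. Then
\begin{equation}\label{EqUniform}
	W_J\text{ is uniform on }G^J\text{ whenever }|J|\le2\bn/3 .
\end{equation}
This property persists if a vector which is independent of $W$ is added to $W$.

For $0\le j<\kappa$, partition $\Lambda$ into cubes of side $2^j$. For each such cube $Q$, Proposition~\ref{SmallBias} gives a random vector $V_Q\in G^Q$ which takes at most $5b\,2^{jN}a(2^{j+1})^{-2}$ values and satisfies
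\begin{equation}\label{EqBias}
	|\E\chi(V_Q)|\le a(2^{j+1})\qquad\text{for every non-trivial character }\chi\text{ of }G^Q.
\end{equation}
Extend $V_Q$ by zero to $\Lambda$. Take $W$ and the $V_Q$ of all scales independent and put
\[
	Y=W+\sum_QV_Q .
\]
Let $\cY$ be the set of possible values of $Y$. By \eqref{EqCondensation},
\begin{align*}
	\frac{\log_2|\cY|}{\bn}&\le\frac{3b}4+\sum_{j=0}^{\kappa-1}2^{-jN}\Big\{\log_2(5b)+jN+3\psi(2^{j+1})\Big\}\\
	&\le\frac{3b}4+2\log_2(5b)+2+3\cdot2^{2N+1}S(2L).
\end{align*}
So if $C_0$ is large enough, then
\begin{equation}\label{EqSupport}
	|\cY|\le2^{4b\bn/5}.
\end{equation}

\emph{Step 2: mixing of $Y$.} We claim that
\begin{equation}\label{EqMixingY}
	\rho(\sigma(Y_I),\sigma(Y_J))\le a(k)\qquad\text{for }I,J\subseteq\Lambda\text{ with }d_\infty(I,J)\ge k\ge1.
\end{equation}
We may assume that both sets are non-empty, so $k<L$. As they are disjoint, we may also assume that $|J|\le\bn/2$. Choose $j$ with $2^j\le k<2^{j+1}$. No cube of side $2^j$ meets both $I$ and $J$. Let $V$ be the sum of the $V_Q$ over the cubes of side $2^j$ which meet $J$, and let $Y'=Y-V$. Then $Y'$ is independent of $V$ and $Y_I=Y'_I$. By \eqref{EqUniform}, both $Y_J$ and $Y'_J$ are uniform on $G^J$.

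Let $g=\sum_{\chi\ne1}g_\chi\chi$ be the Fourier expansion of a real function on $G^J$ with mean zero. Then
\[
	\E[g(Y_J)\mid Y']=\sum_{\chi\ne1}g_\chi\,\E[\chi(V_J)]\,\chi(Y'_J).
\]
Here $\E\chi(V_J)$ is a product over the cubes $Q$. At least one factor belongs to a non-trivial character, so \eqref{EqBias} gives $|\E\chi(V_J)|\le a(2^{j+1})\le a(k)$. By Parseval's identity,
\[
	\big\|\E[g(Y_J)\mid Y']\big\|_2\le a(k)\,\|g(Y_J)\|_2 .
\]
Since $Y_I$ is a function of $Y'$, the Cauchy--Schwarz inequality yields \eqref{EqMixingY}.

\emph{Step 3: the stationary field.} We place overlapping copies of $Y$ along a hard-core process of the type of \cite{matern1960}. Let $r=L/h$. Mark the sites of $\Z^N$ independently with probability $\pi=(2r+1)^{-N}$. A marked site is a \emph{center} if no other site within distance $r$ is marked. Let $\Xi$ be the set of centers. The restrictions of $\Xi$ to two sets at distance greater than $2r$ are independent. A cube of side $r$ contains at most one center, so each site lies in at most $\lambda$ of the cubes $x+\Lambda$, $x\in\Xi$.

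Let $Y^x$, $x\in\Z^N$, be independent copies of $Y$ which are independent of the marks. At the site $s$, collect the entries $Y^x(s-x)$ for all $x\in\Xi$ with $s\in x+\Lambda$. Fill up this list to length $\lambda$ with independent uniform elements of $G$, and arrange it in uniformly random order. The fillers and the orders are chosen independently at each site. The result is $X(s)\in G^\lambda$. This defines a stationary block factor $X$.

\emph{Step 4: mixing of $X$.} Let $I,J\subseteq\Z^N$ be finite with $d_\infty(I,J)\ge k\ge1$. Let $f$ be a function of $X_I$ and let $g$ be a function of $X_J$. Given $\Xi$, the copies $Y^x$ and the auxiliary variables at the different sites are independent. So \eqref{EqMixingY} and Proposition~\ref{Tensorization} give $|\Cov(f,g\mid\Xi)|\le a(k)\sqrt{\Var(f\mid\Xi)\Var(g\mid\Xi)}$. Consequently,
\begin{equation}\label{EqConditional}
	|\E\Cov(f,g\mid\Xi)|\le a(k)\sqrt{\Var f\,\Var g}.
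\end{equation}

It remains to show that $\E[f\mid\Xi]$ and $\E[g\mid\Xi]$ are uncorrelated. Define
\[
	T_I=\{x\in\Z^N:|I\cap(x+\Lambda)|>2\bn/3\},
\]
and define $T_J$ likewise. If $x\notin T_I$ is a center, then by \eqref{EqUniform} the entries which $Y^x$ contributes to the sites of $I$ are i.i.d.\ uniform. They are also independent of all other entries. Because each list is put in random order, replacing these entries by fillers does not change the conditional law of $X_I$. Hence $\E[f\mid\Xi]$ is a function of $\Xi\cap T_I$. In the same way $\E[g\mid\Xi]$ is a function of $\Xi\cap T_J$.

Let $x\in T_I$ and $y\in T_J$. The set $J$ has more than $2\bn/3$ points in $y+\Lambda$ and fewer than $\bn/3$ points in $x+\Lambda$. Thus
\[
	\bn/3<|(y+\Lambda)\setminus(x+\Lambda)|\le N\,d_\infty(x,y)\,L^{N-1},
\]
which gives $d_\infty(x,y)>L/(3N)\ge2r$. So $\Xi\cap T_I$ and $\Xi\cap T_J$ are independent. Together with \eqref{EqConditional} this proves $\rho(k)\le a(k)$.

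\emph{Step 5: the statistic.} By stationarity we may work on the cube $\{0,\ldots,2L-1\}^N$ in place of $I_{2L}$. Put
\[
	H=\min_{x\in\Lambda}\ \min_{y\in\cY}\ \big|\{t\in\Lambda:\ y(t)\text{ is not an entry of }X(x+t)\}\big|.
\]
A change at one site alters $H$ by at most one. If $\{0,\ldots,r-1\}^N$ contains a center, then $H=0$. Therefore
\[
	\p(H=0)\ge r^N\pi(1-\pi)^{1/\pi-1}\ge3^{-N}e^{-1}.
\]

Let $E_0$ be the event that no site of $\{-L,\ldots,2L-1\}^N$ is marked. As $\pi\le1/3$,
\[
	\p(E_0)\ge\exp\{-2\pi(3L)^N\}\ge\exp\{-2(3h/2)^N\}.
\]
Given $E_0$, the field $X$ is i.i.d.\ uniform on our cube. A prescribed element of $G$ is then an entry of $X(s)$ with probability at most $\lambda2^{-b}$. If $H<\bn/10$, there are $x\in\Lambda$, $y\in\cY$ and a set of at least $9\bn/10$ sites $t$ for which $y(t)$ is an entry of $X(x+t)$. For large $C_0$, a union bound and \eqref{EqSupport} give
\[
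	\p(H<\bn/10\mid E_0)\le\bn\,2^{4b\bn/5}\,2^{\bn}\,(\lambda2^{-b})^{9\bn/10}\le\big(4\lambda\,2^{-b/10}\big)^{\bn}\le\frac12 .
\]
So $\p(H\ge\bn/10)\ge\p(E_0)/2$, which completes the proof.
\end{proof}

The three theorems combine to our main result.

\begin{theorem}[Criterion]\label{Criterion}
For every $N\in\N$ and every rate $a$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\sum_{k\ge1}k^{-N-1}\log(1/a(k))=\infty$.
\item[(ii)] For each $\epsilon>0$ there is an $m$ such that every $Z\in\cM(a)$ can be coupled with a $[-1,1]$-valued block factor $Z^*$ of range $m$ with $\sup_s\E|Z(s)-Z^*(s)|\le\epsilon$.
\item[(iii)] For each $\epsilon\in(0,1)$ there is a $c>0$ with the following property. For every $Z\in\cM(a)$ and every finite non-empty $I\subseteq\Z^N$ there is an event $E$ with $\p(E)\ge1-\epsilon$ such that
\[
	\p\big(E\cap\{|F(Z)-\E F(Z)|\ge\epsilon|I|\}\big)\le4e^{-c|I|}\qquad\text{for all }F\in\Lip(I).
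\]
\item[(iv)] $\Delta_n(a)\to0$.
\item[(v)] $\Delta_n(Z)\to0$ for each $Z\in\cM(a)$.
\item[(vi)] $\Delta_n(Z)\to0$ uniformly over the stationary block factors $Z\in\cM(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Fix an integer $M\ge\max(2,8/\epsilon)$. By (i) the function $\psi$ is unbounded, so there is a $q$ with $a(6^q)\le M^{-2}$. By \eqref{EqCondensation} the series $\sum_j6^{-jN}\psi(6^j)$ diverges, and then so does $\sum_j\min(1,6^{-jN}\psi(6^j))$. Hence $u\le\epsilon/2$ for a suitable $p$, and Theorem~\ref{Approximation} applies.

(ii)$\Rightarrow$(iii). Apply (ii) with $\epsilon^2/6$ in place of $\epsilon$. Put
\[
	d=\sum_{s\in I}|Z(s)-Z^*(s)|,\qquad E=\big\{\p(d\le\epsilon|I|/3\mid Z)\ge1/2\big\}.
\]
Two applications of Markov's inequality give $\p(E^c)\le2\,\p(d>\epsilon|I|/3)\le\epsilon$. For $F\in\Lip(I)$ we have $|F(Z)-F(Z^*)|\le d$ and $|\E F(Z)-\E F(Z^*)|\le\epsilon|I|/3$. By the definition of $E$,
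\[
	\p\big(E\cap\{|F(Z)-\E F(Z)|\ge\epsilon|I|\}\big)\le2\,\p\big(|F(Z^*)-\E F(Z^*)|\ge\epsilon|I|/3\big).
\]
A change of the variable $\xi(t)$ alters $F(Z^*)$ by at most $c_t=2|\{s\in I:d_\infty(s,t)\le m\}|$, and $\sum_tc_t^2\le4(2m+1)^{2N}|I|$. Proposition~\ref{BoundedDifferences} yields (iii) with $c=\epsilon^2/(18(2m+1)^{2N})$.

(iii)$\Rightarrow$(iv). We always have $|F(Z)-\E F(Z)|\le2|I|$. So (iii) gives $\Delta_n(a)\le3\epsilon+8\exp(-cn^N)$.

Statement (iv) contains (v) and (vi). It remains to show that both fail if the series converges.

Let $X^{(L)}$ be the field from Theorem~\ref{Example}, and label its $K=2^{b\lambda}$ symbols by $0,\ldots,K-1$. Then $X^{(L)}/K$ is a stationary block factor in $\cM(a)$. As a function of this field, $H/K$ extends to a member of $\Lip(I_{2L})$. With $\mu=\E H$ we have
\begin{equation}\label{EqDeviation}
	\E|H-\mu|\ge c_0\mu+c_0\max(L^N/10-\mu,0)\ge c_0L^N/10.
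\end{equation}
For $n\ge2h$ choose $L$ with $2L\le n<4L$. Then
\begin{equation}\label{EqLower}
	\Delta_n\big(X^{(L)}/K\big)\ge\frac{c_0}{10\cdot4^NK}.
\end{equation}
If the series converges, one value of $b$, and hence of $K$, serves for all $L$. So (vi) fails.

Finally, the cubes $\{2L,\ldots,4L-1\}^N$ with $L=h,2h,4h,\ldots$ are disjoint. Take the fields $X^{(L)}$ independent. Let $Z$ be equal to $X^{(L)}/K$ on the cube which belongs to $L$, and equal to zero outside these cubes. Proposition~\ref{Tensorization} shows that $Z\in\cM(a)$. For $n\ge4h$ the set $I_n$ contains the cube with $4L\le n<8L$. By \eqref{EqDeviation} we obtain $\Delta_n(Z)\ge c_0/(10\cdot8^NK)$. So (v) fails.
\end{proof}

The event $E$ in (iii) does not depend on $F$. So under \eqref{EqSeries} a union bound controls any $e^{o(|I|)}$ Lipschitz statistics simultaneously. The partial sums of the series also bound the speed in (iv) from both sides.

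\begin{corollary}\label{Speed}
Let $a$ be a rate with $a(k)\ge\exp(-Ak^N)$ for all $k$ and some $A\ge1$. There are constants $c,C>0$, depending only on $N$ and $A$, such that
\[
	\exp\{-C(1+S(n))\}\le\Delta_n(a)\le C\exp\big\{-c\sqrt{S(n)}\big\}\qquad\text{for all }n\ge2h.
\]
\end{corollary}

\begin{proof}
The lower bound is \eqref{EqLower} with $b=\lceil C_0(1+S(n))\rceil$.

For the upper bound let $6^\kappa\le n<6^{\kappa+1}$. Put $w_j=\min(1,6^{-jN}\psi(6^j))$ and $T=\sum_{j=0}^\kappa w_j$. Since $6^{-jN}\psi(6^j)\le Aw_j$, inequality \eqref{EqCondensation} gives $S(n)\le6^{N+1}A(T+1)$. As $\Delta_n(a)\le2$, it suffices to show that $\Delta_n(a)\le C\exp(-c\sqrt T)$ for large $T$.

Let $t=\lceil\sqrt T\rceil$, $M=2^t$ and $p=\kappa-t$. Let $q$ be the least $j\ge0$ with $\psi(6^j)\ge2\log M$, or $q=\infty$ if there is none. The indices $j<q$ contribute at most $\frac65\cdot2\log M\le2t$ to $T$, and the indices $j>p$ contribute at most $t$. For large $T$ it follows that $q\le p$ and $\sum_{j=q}^pw_j\ge T/2$. Now \eqref{EqMean} gives
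\[
	\Delta_n(a)\le2\exp\Big\{-\frac{T}{4\cdot36^N\,t}\Big\}+6\cdot2^{-t}+6^{-tN/2},
\]
which is of the required form.
\end{proof}

We close with the consequences for a single stationary field.

\begin{corollary}\label{Stationary}
Let $a$ be a rate.
\begin{enumerate}
\item[(a)] If \eqref{EqSeries} holds, then every stationary finite-valued field on $\Z^N$ with $\alpha(k)\le a(k)$ for all $k$ is isomorphic to an i.i.d.\ field.
\item[(b)] If \eqref{EqSeries} fails, then for every positive sequence $\epsilon_n\to0$ there is a stationary $Z\in\cM(a)$ with $\limsup_n\Delta_n(Z)/\epsilon_n=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Represent the values of the field $Z$ by points of $[-1,1]$ with mutual distances at least $\gamma>0$. Let $\epsilon>0$ and choose the parameters as in the proof of (i)$\Rightarrow$(ii). Theorem~\ref{Approximation} gives a stationary block factor $Z^*$ with $\E|Z(s)-Z^*(s)|\le\epsilon$ for all $s$. Round $Z^*(s)$ to a nearest point of the state space. The resulting stationary block factor differs from $Z$ at each site with probability at most $2\epsilon/\gamma$. Average the joint law over the shifts in $I_n$ and pass to a weak limit point. This gives a stationary coupling with the same bound, so Proposition~\ref{OrnsteinWeiss} applies.

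(b) Let $K$ be the common number of symbols of the fields $X^{(L)}$. Choose powers of two $h\le L_1<L_2<\cdots$ with $\epsilon_{2L_i}\le(2K)^{-i}/i$. Take the fields $X^{(L_i)}$ independent and put
\[
	Z(s)=\sum_{i\ge1}(2K)^{-i}X^{(L_i)}(s).
\]
This field is stationary, and it belongs to $\cM(a)$ by Proposition~\ref{Tensorization}. The digits lie in $\{0,\ldots,K-1\}$, so two values of $Z(s)$ with different $i$-th digits differ by at least $(2K)^{-i}/2$. Let $H_i$ be the statistic which belongs to $X^{(L_i)}$. Then $(2K)^{-i}H_i/2$, as a function of $Z$, extends to a member of $\Lip(I_{2L_i})$. By \eqref{EqDeviation},
\[
	\Delta_{2L_i}(Z)\ge\frac{c_0(2K)^{-i}}{20\cdot2^N}\ge\frac{c_0\,i}{20\cdot2^N}\,\epsilon_{2L_i}.\qedhere
\]
\end{proof}

The field in (b) is itself a function of i.i.d.\ noise. Our results do not decide whether \eqref{EqSeries} is also necessary for the conclusion in (a).

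\appendix
\section{Appendix}

The first result is the finite-valued form of the coupling lemmas of \cite{berbee1979} and \cite{bradley1983}.

\begin{proposition}\label{Coupling}
Let $\zeta_1,\zeta_2,\ldots$ be random variables such that $\zeta_i$ takes at most $K_i$ values and $\alpha(\sigma(\zeta_1,\ldots,\zeta_{i-1}),\sigma(\zeta_i))\le\alpha_i$. On an extension of the probability space there are independent $\zeta_1^*,\zeta_2^*,\ldots$ such that $\zeta_i^*$ has the law of $\zeta_i$ and $\p(\zeta_i\ne\zeta_i^*)\le K_i\alpha_i$.
\end{proposition}

\begin{proof}
The expected total variation distance between the law of $\zeta_i$ given its predecessors and its unconditional law is
\[
	\sum_v\E\max\big(\p(\zeta_i=v\mid\zeta_1,\ldots,\zeta_{i-1})-\p(\zeta_i=v),\,0\big)\le K_i\alpha_i.
\]
Realize a maximal coupling of these two laws as $(\zeta_i,\zeta_i^*)$, where $\zeta_i^*$ is a function of $\zeta_1,\ldots,\zeta_i$ and of a new independent uniform variable $U_i$. Then $\zeta_i^*$ is independent of $(\zeta_l,U_l)_{l<i}$, and hence of $(\zeta_l^*)_{l<i}$.
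\end{proof}

\begin{proposition}[\cite{mcdiarmid1989}; see also \cite{boucheron2013}]\label{BoundedDifferences}
Let $\Phi$ be a function of finitely many independent random variables which changes by at most $c_i$ if the $i$-th variable is changed. Then $\Var\Phi\le\frac14\sum_ic_i^2$, and $\p(|\Phi-\E\Phi|\ge x)\le2\exp(-2x^2/\sum_ic_i^2)$ for all $x>0$.
\end{proposition}

\begin{proposition}[\cite{csaki1963}; see Section~5 of \cite{bradley2005}]\label{Tensorization}
Let $\cF_i$ and $\cG_i$, $i\in\N$, be $\sigma$-algebras such that the $\sigma$-algebras $\cF_i\vee\cG_i$ are independent. Then $\rho(\bigvee_i\cF_i,\bigvee_i\cG_i)=\sup_i\rho(\cF_i,\cG_i)$.
\end{proposition}

The following existence statement for small-bias distributions is standard, compare \cite{naor1993}.

\begin{proposition}\label{SmallBias}
For $d\in\N$ and $\eta\in(0,1]$ there is a random vector $V$ in $(\Z/2\Z)^d$ which takes at most $5d/\eta^2$ values and satisfies $|\E\chi(V)|\le\eta$ for every non-trivial character $\chi$.
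\end{proposition}

\begin{proof}
Draw $K=\lceil2(d+1)/\eta^2\rceil\le5d/\eta^2$ independent uniform points. By Hoeffding's inequality, the average of a given non-trivial character over these points exceeds $\eta$ in modulus with probability at most $2e^{-K\eta^2/2}<2^{-d}$. So there is a list of points for which no such average does. Let $V$ be a uniformly chosen member of this list.
\end{proof}

\begin{proposition}[\cite{ornstein1987}]\label{OrnsteinWeiss}
Let $Z$ be a stationary field on $\Z^N$ with a finite state space. Suppose that for each $\epsilon>0$ there is a stationary coupling of $Z$ with a stationary block factor $Z'$ on the same state space such that $\p(Z(0)\ne Z'(0))\le\epsilon$. Then $Z$ is isomorphic to an i.i.d.\ field. That is, outside null sets, it is the image of an i.i.d.\ field under an invertible measurable map which commutes with the shifts.
\end{proposition}

This combines two facts of Ornstein's theory for amenable groups: factors of Bernoulli shifts are Bernoulli, and the Bernoulli processes form a closed class in the $\bar d$-metric.

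\end{document}
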